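Claude

*Autonomous unpublished manuscript*

SHORT COMMUNICATION

# THE WORST-CASE ORDER OF THE CONJUGATE GRADIENT ALGORITHM WITH A CHANGING METRIC

On a quadratic, Buckley's changing metric algorithm visits the same points however often its BFGS updates are made. We construct examples showing that, on other functions, even its order of convergence depends on the frequency of updating, and we prove a matching bound. Suppose that line searches are exact, that every $m$th step is followed by an update, that the function of $n$ variables is uniformly convex with a Lipschitz Hessian, and that the errors are summable. If $n\to\infty$ with $m=o(n)$, the worst-case long-run number of steps needed to double the number of correct digits is $(1+o(1))\,mn/(m+\log_2 n)$.

*Key words:* Minimization, Conjugate-gradient, Quasi-Newton, Variable metric, Order of convergence.

## Introduction

Extending an observation of Nazareth [9], Buckley [2] showed that the metric of the conjugate gradient (CG) algorithm may be changed by the BFGS formula at any chosen steps without altering the points generated on a quadratic. Further results for quadratics are given in [7]. The updates are meant to help with other functions [1], and we ask how far the equivalence between schedules extends to these.

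Rates are known at the two extremes. For the restarted CG algorithm Cohen [4] proved $n$-step quadratic convergence, so that $n$ steps suffice to double the number of correct digits. Burmeister [3] proved the same for a variable metric algorithm which updates at every step. For such algorithms Schuller [11], assuming uniformly independent directions, obtained an order which corresponds to about $n/\log_2 n$ steps per doubling. Liu, Li and Wen [8] have recently shown that the Q-order of the BFGS algorithm can nevertheless be one. We know of no published work that determines the order for intermediate schedules.

For an update every $m$ steps, with $m=o(n)$, we show that the worst case is asymptotically $mn/(m+\log_2 n)$ steps per doubling. Theorem 1 gives the examples. Theorem 2, which needs no assumption on the directions, shows that they are asymptotically the slowest possible.

## Background

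Let $f$ be uniformly convex on $\mathbb R^n$, with a Lipschitz continuous Hessian and minimizer $x^*$. We write $g_k=\nabla f(x_k)$, $\delta_k=x_k-x_{k-1}$ and $\gamma_k=g_k-g_{k-1}$. Norms are Euclidean, and $a\asymp b$ means that $a/b$ lies between two positive constants. The BFGS formula is

$$U(\delta,\gamma,H)=\Big(I-\frac{\delta\gamma^T}{\delta^T\gamma}\Big)H\Big(I-\frac{\gamma\delta^T}{\delta^T\gamma}\Big)+\frac{\delta\delta^T}{\delta^T\gamma}. \tag{1}$$

We consider the algorithm of [2] with the schedule $Q_i=mi$. Given $x_0$ and a positive definite $H_0$, it sets $d_1=-H_0g_0$, and it obtains each $x_k$ by an exact line search from $x_{k-1}$ along $d_k$. The next direction is

$$d_{k+1}=-H_ig_k+\frac{g_k^TH_i\gamma_k}{g_{k-1}^TH_ig_{k-1}}\,d_k\qquad\text{if } mi<k<m(i+1), \tag{2a}$$

$$d_{k+1}=-H_{i+1}g_k,\quad H_{i+1}=U(\delta_k,\gamma_k,H_i)\qquad\text{if } k=m(i+1). \tag{2b}$$

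We call the $m$ steps from $x_{mi}$ *cycle* $i$. For a step in this cycle, $\delta_k^Tg_k=0$ and $d_k^T\gamma_k=g_{k-1}^TH_ig_{k-1}$. Hence, as in Shanno [12], both cases can be written

$$d_{k+1}=-G_kg_k,\qquad G_k=U(\delta_k,\gamma_k,H_i),\qquad G_0=H_0 .$$

A run is *admissible* if $\sum|x_k-x^*|<\infty$. This is the customary hypothesis of [5], and we shall see that it holds whenever $x_0$ is close enough to $x^*$. For an admissible run we define the *doubling number*

$$u=\limsup_{i\to\infty}\frac{i}{\log_2L_i},\qquad L_i=-\ln|x_{mi}-x^*|,$$

with $u=0$ if the run terminates. Thus a doubling of the number of correct digits takes $u$ cycles, or $mu$ steps, and the R-order is $2^{1/(mu)}$.

Suppose for the moment that $f$ is quadratic. The algorithm is invariant under linear changes of variables when $H_0$ is transformed accordingly, so we may take $f=\frac12|x|^2$. A step and an update are then given by

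$$S(x,G)=x-\frac{x^TGx}{|Gx|^2}\,Gx,\qquad V(\delta,H)=PHP+I-P, \tag{3}$$

where $P$ is the orthogonal projector onto $\delta^\perp$.

Buckley's theorem [2, Theorem 1] says that the points generated from $x$ with initial metric $H$ are those of the CG algorithm with the fixed metric $H$, whichever steps are followed by updates. In particular there are at most $n$ steps, and the normalized steps $q_1,\dots,q_s$ are the Lanczos vectors of $H$ generated from $Hx$. In an orthonormal basis beginning with them,

$$H=\begin{pmatrix}J&E^T\\E&R\end{pmatrix}, \tag{4}$$

where $J$ is $s\times s$ and tridiagonal, with off-diagonal elements $b_1,\dots,b_{s-1}$, and only the last column of $E$ can be nonzero. By (3), an update after step $j$ replaces row and column $j$ by those of $I$.

## A slowly convergent example

The example uses two kinds of eigenvalue of the preconditioned Hessian. The first $m-1$ steps of each cycle are spent on eigenvalues far from 1, which the updates never correct. The last step, and with it the update, is spent on an eigenvalue already close to 1.

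We first describe a single step whose direction is nearly an eigenvector, using the secular equation (see Golub [6]).

**Lemma 1.** *Let $H=\mathrm{diag}(\lambda_0,\dots,\lambda_N)$, where $N<n$ and the $\lambda_j$ are distinct points of $[\frac12,4]$. Let $c=Hx$ have nonzero components, and suppose that*

$$\sigma_j\equiv(c_j/c_0)^2|\lambda_j-\lambda_0|\le\eta\,|\lambda_j-\lambda_l|\qquad (j\ge1,\ l\ne j). \tag{5}$$

*Let $R$ be the compression of $H$ to $c^\perp$, and let $x'=S(x,H)\in c^\perp$. If $\eta$ is small enough, the eigenvalues $\lambda_j'$ of $R$, and the components $c_j'$ of $Rx'$ along its unit eigenvectors, satisfy*

$$|\lambda_j'-\lambda_j|\le2\sigma_j,\qquad |c_j'|\asymp|c_j|\,|\lambda_j-\lambda_0|\qquad(1\le j\le N).$$

*The constants and the threshold for $\eta$ depend only on $n$.*

**Proof.** Taking $l=0$ in (5) gives $(c_j/c_0)^2\le\eta$. For distinct $j,l\ge1$ the triangle inequality therefore gives

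$$(c_l/c_0)^2|\lambda_j-\lambda_0|\le\sigma_l+\eta|\lambda_j-\lambda_l|\le2\eta|\lambda_j-\lambda_l|. \tag{6}$$

Every zero $z$ of $F(z)=\sum_l c_l^2/(\lambda_l-z)$ is an eigenvalue of $R$, with eigenvector $y=(H-zI)^{-1}c$. Fix $j\ge1$ and put

$$z=\lambda_j+t\,(c_j/c_0)^2(\lambda_0-\lambda_j),\qquad \tfrac12\le t\le2 .$$

By (5), $\lambda_l-z=(1+O(\eta))(\lambda_l-\lambda_j)$ for $l\ne j$. Hence, by (6),

$$F(z)(\lambda_0-\lambda_j)/c_0^2=1-1/t+O(\eta).$$

So $F$ has a zero $\lambda_j'$ in this range. By (5) these $N$ zeros are distinct, and they are therefore all the eigenvalues of $R$.

At $z=\lambda_j'$, (5) and (6) give $y_l^2=O(\eta)y_j^2$ for $l\neq j$. Thus

$$|y|\asymp|y_j|\asymp \frac{c_0^2}{|c_j|\,|\lambda_j-\lambda_0|}.$$

Since $y\perp c$, we also have

$$y^TRx'=z\,y^Tx=F(z)-\sum_l c_l^2/\lambda_l=-\sum_l c_l^2/\lambda_l ,$$

whose modulus is $\asymp c_0^2$. Dividing by $|y|$ completes the proof. ∎

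**Theorem 1.** *Let $m$ and $u$ be positive integers, and let*

$$n\ge u(m+\log_2u)+2m+2 .$$

*Then there is a uniformly convex $f$ on $\mathbb R^n$, with a Lipschitz Hessian, on which algorithm (2) with $H_0=I$ has an admissible run with doubling number exactly $u$.*

**Proof.** As in [8] and [10], we first construct the steps and gradients, and then fit a function to them.

Put $\tau=2^{1/u}$ and $w=u+2$, and let $v$ be the least integer with $\tau^{v-3}(\tau-1)\ge1$. Since $1/(2u)<\tau-1\le1$, we have $3\le v<u\log_2u+u+4$. Hence $v+(m-1)w\le n$. We may assume equality, because further variables can be given the function $\frac12|\cdot|^2$ and started at zero. We may also use any positive definite $H_0$, since a final change of variables makes it $I$.

For a small $\varepsilon>0$ define

$$\varepsilon_i=\varepsilon^{\tau^i},\qquad p_i=\varepsilon_i^{1/(\tau-1)},\qquad \zeta=\min(1/m,\ \tau-1).$$

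Then

$$p_{i+1}=p_i\varepsilon_i,\qquad \varepsilon_{i+v}\le p_{i+3},\qquad p_{i+w}=p_{i+2}^2. \tag{7}$$

All constants below are independent of $i$ and $\varepsilon$.

*The state at the start of a cycle.* In cycle $i$ we generate gradients by $\gamma_k=A_i\delta_k$, where $A_i$ is symmetric and $|A_i-I|\le\frac12$. Step lengths are fixed by $\delta_k^Tg_k=0$. The cycle is thus a run on a quadratic with Hessian $A_i$.

By a *mode* we mean an eigenvalue $\lambda$ of $H_iA_i$ together with its *amplitude* $c$, which is the corresponding component of $H_ig_{mi}$ in an $A_i$-orthonormal eigenbasis. In coordinates where $A_i=I$ these are the data of Lemma 1. We arrange that the $n$ modes at the start of cycle $i$ are as follows.

(a) There are *near* modes $l=i,\dots,i+v-1$, with $\frac12\varepsilon_l\le\lambda-1\le2\varepsilon_l$ and $|c|\asymp p_i\varepsilon_l$.

(b) There are *far* modes $(l,r)$, for $l=i,\dots,i+w-1$ and $r=1,\dots,m-1$, with $|c|\asymp p_l\,\varepsilon_l^{r/(2m)}$. Their eigenvalues lie in $[2,3]$ and are separated by a positive constant.

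These conditions bound $H_i$ and $H_i^{-1}$, so the vector of amplitudes has norm $\asymp|g_{mi}|$.

For $i=0$ we take $A_0=I$ and a diagonal $H_0$. Its near eigenvalues are $1+\varepsilon_l$, and its far eigenvalues are fixed distinct points of $(2,3)$. We choose $g_0$ to give exactly the stated amplitudes.

*The steps of cycle $i$.* By Buckley's theorem we may compute the points as though every step were followed by an update. So we apply Lemma 1 $m$ times, each time to the compression left by the previous step.

A far eigenvalue is at distance $\asymp1$ from all the others. The distance from near eigenvalue $l$ to the others is at least $\varepsilon_l/4$. To verify (5) with $\eta=O(\varepsilon_i^\zeta)$, it is therefore enough to check that

$$\sigma=O(\varepsilon_i^\zeta)\ \text{ for far modes},\qquad \sigma=O(\varepsilon_i^\zeta\varepsilon_l)\ \text{ for near mode } l. \tag{8}$$

At step $r<m$ the index 0 of the lemma is given to mode $(i,r)$, so $|c_0|\asymp p_i\varepsilon_i^{r/(2m)}$. The remaining far modes have $\sigma=O(\varepsilon_i^{1/m})$. Near mode $l$ has

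$$\sigma\asymp\varepsilon_l^2\,\varepsilon_i^{-r/m}\le\varepsilon_l\,\varepsilon_i^{1/m}.$$

Thus (8) holds. Mode $(i,r)$ is removed, and the other amplitudes change by factors $\asymp1$.

At step $m$ the index 0 is given to near mode $i$, so $|c_0|\asymp p_{i+1}$. The remaining far modes have $l>i$, and again $\sigma=O(\varepsilon_i^{1/m})$. Near mode $l>i$ has

$$\sigma\asymp(\varepsilon_l/\varepsilon_i)^2\varepsilon_i\le\varepsilon_l\,\varepsilon_i^{\tau-1}.$$

So (8) holds here too. The far amplitudes change by factors $\asymp1$, and the near amplitudes by factors $\asymp\varepsilon_i$.

By (7), the surviving modes now have the amplitudes required for cycle $i+1$. Also, for the steps of cycle $i$,

$$|g_k|=O(\varepsilon_i^{\zeta/2})\,|g_{k-1}|. \tag{9}$$

Near mode $i+1$ shows that the gradient $g$ at the end of the cycle satisfies $p_{i+2}=O(|g|)$.

*The update.* Apply (4) with $s=m$. The one update that is actually made turns $H_iA_i$ into $J'\oplus1\oplus R$, where $J'$ is the leading block of $J$ of order $m-1$. The block $R$ carries the surviving modes, and the other $m$ amplitudes are zero.

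In each application of Lemma 1 the unit direction $q=\pm c/|c|$ satisfies $|(H-\lambda_0I)q|=O(\eta^{1/2})$. So $J'$ is within $O(\varepsilon_i^{\zeta/2})$ of the diagonal matrix formed from the eigenvalues of the removed far modes. We label the eigenvalues of $J'$ correspondingly as the far modes $(i+w,r)$. The eigenvalue 1 becomes near mode $i+v$.

*The choice of $A_{i+1}$.* We must move this last eigenvalue to $1+\varepsilon_{i+v}$. We must also give the new modes the amplitudes $p_{i+w}\varepsilon_{i+w}^{r/(2m)}$ and $p_{i+1}\varepsilon_{i+v}$. By (7),

$$\varepsilon_{i+v}\le p_{i+2}\varepsilon_{i+2},\qquad p_{i+1}\varepsilon_{i+v}\le p_{i+2}^2\,\varepsilon_i^{\tau-1},\qquad p_{i+w}\varepsilon_{i+w}^{r/(2m)}\le p_{i+2}^2\,\varepsilon_i^{1/(2m)}. \tag{10}$$

Let $H=H_{i+1}$, and write $H^{1/2}A_iH^{1/2}=Y\Lambda Y^T$ with $Y$ orthogonal and $\Lambda$ diagonal. The vector $a=Y^TH^{1/2}g$ has components $c_j/\sqrt{\lambda_j}$. Let $\Lambda'$ and $a'$ be obtained by inserting the desired values for the $m$ new modes. Let $Z$ be the plane rotation taking $a'/|a'|$ to $a/|a|$, and define $A_{i+1}$ by

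$$H^{1/2}A_{i+1}H^{1/2}=YZ\Lambda'Z^TY^T .$$

This gives the desired eigenvalues. It gives the desired amplitudes up to the common factor $|a|/|a'|$, which is close to 1. Since $a'-a\perp a$, we have $|Z-I|\le|a'-a|/|a|$. So (10) yields

$$|A_{i+1}-A_i|=O(\varepsilon_i^{\zeta/2})\,|g_{m(i+1)}|. \tag{11}$$

The constants do not deteriorate in this induction. Each amplitude and each near eigenvalue is set afresh when its mode is created, and a mode survives at most $m\max(v,w)$ steps. In each step a near eigenvalue moves by $O(\varepsilon_i^\zeta\varepsilon_l)$. The total movement of the far eigenvalues, and of the $A_i$, is $O(\sum_i\varepsilon_i^{\zeta/2})$. Hence (a), (b) and $|A_i-I|\le\frac12$ hold for every $i$ if $\varepsilon$ is small enough.

*The function.* Let $A=\lim A_i$, and put $x_k=-\sum_{j>k}\delta_j$. By (9) and (11), $|A-A_i|=O(|g_j|)$ whenever step $j$ belongs to cycle $i$. Also $|\delta_j|=O(|g_{j-1}|)$. Therefore

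$$r_k\equiv g_k-Ax_k=\sum_{j>k}(A\delta_j-\gamma_j)=O(|g_k|^2).$$

It follows that $|x_k|\asymp|g_k|$. By (9), for small $\varepsilon$ the balls with centres $x_k$ and radii $|x_k|/2$ are disjoint. Choose a smooth $\psi$ supported in $|y|<\frac12$ with $\psi(0)=1$, and set

$$f(x)=\tfrac12x^TAx+\sum_k\psi\Big(\frac{x-x_k}{|x_k|}\Big)\,r_k^T(x-x_k).$$

For $j\le3$, the derivatives of order $j$ of the $k$th term are $O(|x_k|^{3-j})$. So the series converges in $C^2$, and its partial sums have uniformly bounded third derivatives. The Hessian of $f$ is therefore Lipschitz. It is within $O(|x_0|)$ of $A$ everywhere, so $f$ is uniformly convex for small $\varepsilon$.

We have $\nabla f(x_k)=g_k$ and $\delta_k^Tg_k=0$. By convexity each $x_k$ is the exact line minimizer, and the algorithm generates our sequence. The run is admissible by (9). Finally, $|g_{mi}|$ lies between constant multiples of $p_{i+1}$ and $p_i$. Thus $L_i/\tau^i$ stays between two positive numbers, and the doubling number is $1/\log_2\tau=u$. ∎

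## A matching bound

We now show that no run can be much slower. The proof uses a determinant to count the eigenvalues of the metric which are already accurate. In a slow run nearly every update adds one to this count, while every further slow step needs a dimension outside it.

**Theorem 2.** *Let $f$ be uniformly convex on $\mathbb R^n$ with a Lipschitz Hessian. For every admissible run of algorithm (2) and every integer $K\ge0$, the doubling number satisfies*

$$(m+K)\,u\le n+m+4K+2^{K+2}. \tag{12}$$

*In particular, if $u\ge1$ then $u(m+\log_2u-7)\le n+m$.*

**Proof.** We may suppose that the run does not terminate, that $x^*=0$, and that the Hessian there is $I$. Constants may depend on the run. We have

$$g_k=x_k+O(|x_k|^2),\qquad \gamma_k=(I+O(|x_{k-1}|))\delta_k .$$

*Bounds on the metric.* The eigenvalues of $V(\delta,H)$ lie in the convex hull of 1 and the eigenvalues of $H$. We use this in (1) and in the inverse formula

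$$U^{-1}=B-\frac{B\delta\delta^TB}{\delta^TB\delta}+\frac{\gamma\gamma^T}{\delta^T\gamma},\qquad B=H^{-1}.$$

For a step $k$ in cycle $i$ we obtain

$$|G_k|\le(1+O(|x_{k-1}|))\max(1,|H_i|),\qquad |G_k^{-1}|\le\max(1,|H_i^{-1}|)+O(|x_{k-1}|).$$

Since $H_i=G_{mi}$, admissibility bounds all these matrices and their inverses. Consequently

$$x_k=S(x_{k-1},G_{k-1})+O(|x_{k-1}|^2),\qquad G_k=V(\delta_k,H_i)+O(|x_{k-1}|). \tag{13}$$

So for large $k$ we have $|x_k|\le\theta|x_{k-1}|$ with a fixed $\theta<1$, and $|\delta_k|\asymp|x_{k-1}|$. Used inductively from $k=0$, the same estimates show that, for given $f$ and $H_0$, every run starting close enough to $x^*$ is admissible.

*Comparison with a quadratic.* This step follows the method of [3] and [4]. Take the start of a late cycle, and temporarily call it $x_0$ and its metric $H$. Let tildes denote the run on $\frac12|x|^2$ from the same point and metric. That run has at most $n$ steps. We claim that, up to and including its last step,

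$$|x_j-\tilde x_j|=O(|x_0|^2),\qquad |G_j-\tilde G_j|=O(|x_0|^2/|x_j|). \tag{14}$$

Indeed, $S$ is homogeneous of degree one in $x$, and $V$ is homogeneous of degree zero in $\delta$. For matrices in a compact set of positive definite matrices, this gives

$$|S(x,G)-S(\tilde x,\tilde G)|=O(|x-\tilde x|+|x|\,|G-\tilde G|),$$

$$|V(\delta,G)-V(\tilde\delta,\tilde G)|=O(|\delta-\tilde\delta|/|\delta|+|G-\tilde G|).$$

Each metric is one of the earlier $G_j$, and $|x_j|$ decreases. So (14) follows from (13) by induction on $j$.

We use (14) over stretches of $s\ge1$ steps for which $|x_0|^2=o(|x_s|)$. It shows that the quadratic run cannot terminate at or before step $s$, and that $|\tilde x_s|\asymp|x_s|$.

*A determinant inequality.* For large $\ell$ put

$$z=1+\sqrt{-1}\,e^{-\ell},\qquad \Phi(H)=-\ell^{-1}\ln|\det(H-zI)| .$$

Then $-O(1/\ell)\le\Phi(H)\le n$. A symmetric perturbation of norm at most $e^{-\ell}$ changes each factor $|\lambda-z|$ by a ratio between $\frac12$ and 2. It therefore changes $\Phi$ by $O(1/\ell)$.

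Write $H$ in the form (4) belonging to $s$ steps of the quadratic run. The cofactor formula gives

$$q_s^T(H-zI)^{-1}q_1=\pm\, b_1\cdots b_{s-1}\frac{\det(R-zI)}{\det(H-zI)} .$$

The left side has modulus at most $e^{\ell}$. The same identity holds with $z$ replaced by 0. Its left side then has modulus

$$\frac{|q_s^Tx_0|}{|Hx_0|}=\frac{|\tilde\delta_s|}{|Hx_0|},$$

which is at least a constant multiple of $|x_s|/|x_0|$. Dividing the two identities, we find

$$|\det(R-zI)|\le C\,e^{\ell+\Delta}\,|\det(H-zI)|,\qquad \Delta=\ln\frac{|x_0|}{|x_s|}. \tag{15}$$

We draw two conclusions. First, the left side of (15) is at least $e^{-(n-s)\ell}$, so

$$\Phi(H)+s\le n+1+\Delta/\ell+O(1/\ell). \tag{16}$$

Second, suppose that the stretch consists of $\nu$ complete cycles. The final metric of the quadratic run is the direct sum of $R$, an identity matrix of order $\nu$, and bounded blocks of $J$. If $|x_0|^2/|x_s|=o(e^{-\ell})$, then (14) and (15) show that the actual final metric $H'$ satisfies

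$$\Phi(H')\ge\Phi(H)+\nu-1-\Delta/\ell-O(1/\ell). \tag{17}$$

We also need a bound for a single arbitrary update. For any unit vector $q$,

$$|\det(V(q,H)-zI)|=e^{-\ell}\,|q^T(H-zI)^{-1}q|\,|\det(H-zI)|\le|\det(H-zI)| .$$

By (13), an update in a cycle whose errors are $o(e^{-\ell})$ therefore lowers $\Phi$ by at most $O(1/\ell)$.

*Counting cycles.* The $L_i$ are eventually increasing. For large real $t$, let $N(t)$ be the least $i$ with $L_i\ge2^t$. Fix $K$ and $h\in(0,1)$, and take $\ell=2^{t-K-1}$. Below, $o(1)$ refers to $t\to\infty$.

Let $a$ be one of the $2K$ numbers $t-K,\ t-K+\frac12,\ \dots,\ t-\frac12$, and put $\nu=N(a+\frac12)-N(a)-1$. If $\nu\ge1$, the $\nu$ cycles beginning with cycle $N(a)$ satisfy

$$|x_0|^2/|x_s|\le\exp\big(-(2-\sqrt2)2^a\big)=o(e^{-\ell}),\qquad \Delta\le2^{a+1/2}-2^a .$$

Apply (17) to these cycles, and the bound for a single update to the next one. This gives

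$$\Phi(H_{N(a+1/2)})-\Phi(H_{N(a)})\ge N(a+\tfrac12)-N(a)-2-\frac{2^{a+1/2}-2^a}{\ell}-o(1).$$

If $\nu\le0$, at most one update is involved and the inequality still holds. Summing over $a$,

$$\Phi(H_{N(t)})\ge N(t)-N(t-K)-4K-(2^{K+1}-2)-o(1). \tag{18}$$

Next put $s=m\,(N(t+h)-N(t)-1)$. If $s\ge1$, the $s$ steps from the start of cycle $N(t)$ have $\Delta\le2^t$. They also have $|x_0|^2=o(|x_s|)$, because $h<1$. So (16) gives

$$\Phi(H_{N(t)})+s\le n+1+2^{K+1}+o(1).$$

For $s\le0$ this follows from $\Phi\le n$. Combining it with (18), we have for all large $t$

$$N(t)-N(t-K)+m\,\big(N(t+h)-N(t)\big)\le n+m+4K+2^{K+2}.$$

Integrate this from a fixed $t_0$ to $T$. Since $N$ is nondecreasing, the integral of the left side is at least $(K+mh)N(T-K)-O(1)$. Hence

$$(K+mh)\limsup_{T\to\infty}N(T)/T\le n+m+4K+2^{K+2}.$$

As $N(\log_2L_i)=i$ for large $i$, the upper limit is at least $u$. Letting $h\to1$ proves (12).

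Finally, if $u\ge1$ take $K=\lfloor\log_2u\rfloor$. Then $K>\log_2u-1$ and $4K+2^{K+2}\le6\cdot2^K\le6u$, which gives the last assertion. ∎

## The case $m=o(n)$

Let $u(n,m)$ be the supremum of the doubling number over all admissible runs on uniformly convex functions of $n$ variables with Lipschitz Hessians.

**Corollary.** *If $n\to\infty$ and $m=o(n)$, then*

$$u(n,m)=(1+o(1))\,\frac{n}{m+\log_2n}.$$

*Equivalently, the infimum of the R-order is*

$$1+(1+o(1))\,\frac1n\Big(\ln2+\frac{\ln n}{m}\Big).$$

**Proof.** Put $\bar u=n/(m+\log_2n)$, which tends to infinity. For fixed $\xi\in(0,1)$ and large $n$, Theorem 1 applies with $u=\lfloor(1-\xi)\bar u\rfloor$. Conversely, if a run has $u\ge\bar u$, then

$$m+\log_2u-7\ge m+\log_2n-\log_2(m+\log_2n)-7=(1-o(1))(m+\log_2n).$$

Theorem 2 then gives $u\le(1+o(1))\bar u$. ∎

For fixed $m$, a doubling takes about $n/\log_2n$ updates in the worst case, whatever the value of $m$. The CG steps between updates then contribute nothing to leading order. In particular, omitting every second update asymptotically doubles the worst-case number of steps, although on a quadratic it changes none of the points.

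If instead $m/\log n\to\infty$ and $m=o(n)$, a doubling can take $(1-o(1))n$ steps. This is the guarantee which the restarted CG algorithm already has without storing any updates. Within the range $m=o(n)$, improving on it by a constant factor requires an update every $O(\log n)$ steps.

The theorems do not give the exact order for a fixed $n$, nor a sharp result when $m$ is comparable with $n$ or larger. We also do not know whether equally slow examples exist among analytic functions.
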